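\documentclass[aps,prx,10pt,onecolumn]{revtex4-2}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\erg}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fO}{\mathfrak{O}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\out}{\psi^{\mathrm{out}}}

\begin{document}

\title{Lifetime of ergotropy in many-body batteries coupled to Fermi reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum battery is useful only while it retains its ergotropy. We determine how long interactions can protect this charge from a thermal environment. The battery is a sufficiently large lattice of fermions or qubits in $D\geq2$ dimensions, with arbitrary bounded finite-range interactions. Each mode is coupled with strength $\lambda$ to its own, initially thermal, free Fermi reservoir with an inverse-polynomial spectral density, and the joint evolution is treated exactly. We prove that, for every initial battery state and every $\varepsilon$ above a constant multiple of $\lambda$, the total time during which the ergotropy per mode exceeds $\varepsilon$ is at most $\lambda^{-3}\exp(C\varepsilon^{-(D-1)})$, independently of the size of the battery. The same bound holds for the excess free energy. The time scale of classical nucleation theory thus limits metastability for all these Hamiltonians, commuting or not, at every positive temperature. At low temperature the exponent $D-1$ is optimal: for each small $\varepsilon$ it is attained by a suitable nearest-neighbor magnet. With all-to-all interactions, in contrast, an extensive charge can survive weak coupling for a time exponential in the size.
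\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The charge of a quantum battery is commonly measured by its ergotropy, the largest energy decrease that a unitary can produce \cite{ABN,Review}. Hovhannisyan, Simon, and Anders \cite{HSA} proved that ergotropy is Lipschitz continuous and concentrates on random states. They interpreted this as robustness against noise and proposed a rigorous study of charge stability. They also pointed out that thermalization is usually a statement about subsystems, so the global state of a battery might stay charged in an environment.

Continuity does not decide this question, because an environment acting on every cell is not a small perturbation in trace or Bures distance. Engineered dissipation and monitoring can hold a charge indefinitely \cite{SHA}. For passive storage, the natural hope is that interactions protect ergotropy as they protect a bit stored in a ferromagnet, for a time that diverges with the size of the system.

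In this paper, we rule this out on finite-dimensional lattices, in a microscopic model in which every mode has its own Fermi reservoir. We also find how much protection remains possible. A charge density $\varepsilon$ that exceeds a constant multiple of the coupling $\lambda$ survives for a total time of at most $\lambda^{-3}\exp(C\varepsilon^{-(D-1)})$ (Sec.~\ref{sec:lifetime}). At low temperature, the power of $\varepsilon$ cannot be improved (Sec.~\ref{sec:long}). The bound concerns the full ergotropy, with arbitrary global unitaries allowed. It requires no Markov approximation, translation invariance, or mixing assumption, and the coupling stays fixed as the battery grows.

The exponent has a familiar meaning. A droplet of the stable phase with side $L$ gains free energy $\varepsilon L^D$ and costs $L^{D-1}$, so the critical droplet costs $\varepsilon^{-(D-1)}$. Schonmann established this time scale for the classical stochastic Ising model \cite{Schonmann}. Qualitative precursors are Holley's free-energy method for stochastic spin systems \cite{Holley} and the equivalence between local thermodynamic stability and the Kubo--Martin--Schwinger (KMS) condition \cite{ArakiSewell}.

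The closest quantum work is that of Bergamaschi, Chen, and Vazirani \cite{BCV}. For a detailed-balanced Lindbladian, they showed that small entropy production implies approximate detailed balance and local minimality of the free energy. We follow the same outline. Their general estimates, however, grow exponentially with the \emph{volume} of the region considered. The nucleation time requires an estimate in terms of its \emph{surface}, and we need it without a master equation. For Hamiltonian reservoirs, the classic theorems on return to equilibrium treat a fixed finite system at sufficiently weak coupling \cite{JP,FM}, while recent many-body results give size-dependent times for particular classes of systems \cite{Slezak}.

Two further lines of work address different questions. Reference~\cite{YSL} bounds the lifetimes of metastable states of closed systems from below. Reference~\cite{DM} limits the storage of quantum and private information under Markovian noise.

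\section{Battery and reservoirs}
\label{sec:model}

The battery consists of an even number $N$ of Majorana modes, $c_a=c_a^*$, with $\{c_a,c_b\}=2\delta_{ab}$. Its Hamiltonian is
\begin{align}\label{ham}
H=\sum_X J_Xc_X,\qquad \sum_{X\ni a}|J_X|\leq J\quad\text{for all }a.
\end{align}
Here $X$ runs over nonempty sets of even size at most $r$, the $J_X$ are real, and $c_X$ is the product of the modes in $X$, with a phase making it Hermitian. Battery states are even, that is, they commute with fermion parity. Tensor products of fermionic systems are graded.

Let $\gamma\propto e^{-\beta H}$ be the Gibbs state, with $0<\beta<\infty$, and let $S(\cdot\Vert\cdot)$ denote relative entropy. Since $S(U\rho U^*\Vert\gamma)\geq0$, ergotropy is bounded by the excess free energy:
\begin{align}\label{ergfree}
\erg(\rho)\coloneqq\tr(\rho H)-\min_U\tr(U\rho U^*H)\;\leq\;\cF(\rho)\coloneqq\beta^{-1}S(\rho\Vert\gamma).
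\end{align}

Each mode $a$ has a reservoir, described by a free Fermi field $\psi_a(h)$ that is linear in $h\in L^2(\mathbb R)$. The fields anticommute with the battery modes and satisfy
\begin{align}\label{car}
\psi_a(h)^*=\psi_a(\bar h),\qquad\{\psi_a(h),\psi_b(k)\}=2\delta_{ab}\int hk .
\end{align}
Their free evolution is $h\mapsto h(\cdot-t)$, and $\omega_\beta$ denotes its unique KMS state at inverse temperature $\beta$. The coupling is
\begin{align}\label{coupling}
V=i\lambda\sum_a c_a\psi_a(f),\qquad 0<\beta\lambda\leq1 .
\end{align}
We assume that $f$ is supported in $[0,\infty)$, has $\Vert f\Vert_2=1$, and satisfies
\begin{align}\label{formfactor}
\int_0^\infty f(s)e^{-zs}\,ds=\frac1{Q(z)},
\end{align}
where $Q$ is a real polynomial of degree at least $6$ with all zeros in $\operatorname{Re}z<0$. The spectral density is then proportional to $|Q(i\nu)|^{-2}$. An example is the flat band with cutoff $[1+(\nu/\nu_c)^{12}]^{-1}$.

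The initial state is $\omega=\rho\otimes\omega_\beta$, with $\rho$ arbitrary. We write $\tau_t$ for the exact Heisenberg evolution, generated by the free reservoir dynamics and $H+V$, and $\rho_t$ for the resulting state of the battery. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\beta,J,r,Q$ and, for lattices, on the dimension, the interaction range, and the number of modes per site.

This setting includes interacting electrons with a lead attached to each orbital. It also includes qubits. Give each qubit four modes $c^0,\dots,c^3$, and put $\sigma^1=-ic^2c^3$ and cyclically. With $\chi=-ic^1c^2c^3$, we have $ic^\alpha\psi_\alpha(f)=\sigma^\alpha\,i\chi\psi_\alpha(f)$ for $\alpha=1,2,3$. The operators $i\chi\psi_\alpha(h)$ are again thermal Fermi fields. They commute with the qubits, with the corresponding fields of other sites, and with the coupling of the spectator $c^0$. The qubits therefore follow the standard spin--fermion model \cite{Davies,JP}, with one reservoir channel for each Pauli operator. Their ergotropy is at most $\erg(\rho_t)$.

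\section{Lifetime of ergotropy}
\label{sec:lifetime}

The geometry of the interactions enters through a single number. We say that a partition of the modes into blocks has \emph{width} $w\geq1$ if every block $B$ has even size, satisfies $|B|\leq w^2$ and $\beta\lambda|B|\leq w$, and can be ordered so that
\begin{align}\label{width}
\beta\sum_{X:\;X\cap I\neq\emptyset,\;X\not\subseteq I}|J_X|\leq w
\end{align}
for every initial segment $I$ of $B$, including $B$ itself. Thus $w$ bounds the surface energy of a droplet that grows until it fills the block.

Our main result, proven in Sec.~\ref{sec:mechanism} and Appendices~\ref{app:balance} and~\ref{app:exchange}, is the following. We write $[x]_+=\max(x,0)$.

\begin{theorem}\label{thm:main}
In the model of Sec.~\ref{sec:model}, suppose that the modes have a partition of width $w$ into $m$ blocks. Then, for every initial battery state,
\begin{align}\label{main}
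\int_0^\infty\big[\cF(\rho_t)-Cwm\big]_+\,dt\leq N\lambda^{-3}e^{Cw}.
\end{align}
\end{theorem}

Let us apply this to a \emph{lattice battery}: a cube in $\mathbb Z^D$ with a fixed even number of modes per site, in which $J_X=0$ whenever the diameter of $X$ exceeds a fixed range.

\begin{corollary}\label{cor:lattice}
Let $D\geq2$ and $C\lambda\leq\varepsilon\leq1$. For every lattice battery of side at least $C/\varepsilon$, coupled to reservoirs as in Sec.~\ref{sec:model}, and for every initial battery state,
\begin{align}\label{lifetime}
\big|\{t\geq0:\erg(\rho_t)\geq\varepsilon N\}\big|\leq\big|\{t\geq0:\cF(\rho_t)\geq\varepsilon N\}\big|\leq\lambda^{-3}\exp\big(C\varepsilon^{-(D-1)}\big),
\end{align}
where $|\cdot|$ is Lebesgue measure.
\end{corollary}

Indeed, divide the cube into $m\leq CN/L^D$ boxes with sides at most $L$, and order each box lexicographically. An initial segment consists of at most $D$ boxes and part of one site. Since $D\geq2$, the partition has width $w=CL^{D-1}$ provided that $\beta\lambda L\leq1$. Take $L=\lceil C'/\varepsilon\rceil$, with $C'$ so large that the term $Cwm$ in Eq.~\eqref{main} is at most $\varepsilon N/2$. Markov's inequality and Eq.~\eqref{ergfree} then give Eq.~\eqref{lifetime}.

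Optimizing over $\varepsilon$ and using $\erg\leq CN$ turns the corollary into a self-discharge law. For $T\geq\max(\lambda^{-6},C)$ and all sufficiently large cubes,
\begin{align}\label{law}
\frac1T\int_0^T\frac{\erg(\rho_t)}{N}\,dt\leq C\lambda+\frac{C}{(\ln T)^{1/(D-1)}}.
\end{align}
The first term is the scale of the interaction energy per mode, which the definition of $\erg$ leaves out. At finite coupling, even the reduced equilibrium state of a battery need not be passive \cite{HBI}.

\section{Mechanism of self-discharge}
\label{sec:mechanism}

The proof of Theorem~\ref{thm:main} has two parts. First, the reservoirs can carry away only $O(N)$ relative entropy, and this forces most modes to obey detailed balance very accurately at most times. Second, a block whose modes all do so holds little free energy, even when its correlations with the rest of the battery are counted.

In this section and in Appendices~\ref{app:balance} and~\ref{app:exchange}, we rescale time so that $\beta=2\pi$. We set
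\begin{align}\label{MR}
M=\max(24w,M_0),\qquad R=M+2\sqrt{\ln(1/\lambda)},
\end{align}
where $M_0$ is a sufficiently large constant. The constants in estimates involving $M$ and $R$ do not depend on $M_0$.

Let $\fM$ be the von Neumann algebra of the battery and the thermal reservoirs. Let $\fN$ be the subalgebra generated by the battery and by the fields $\psi_a(h)$ with $h$ supported in $[0,\infty)$. It omits the fields that have already left the battery. Since $H+V\in\fN$, the Dyson series shows that $\fN_t\coloneqq\tau_t(\fN)$ decreases with $t$.

To test detailed balance, we smooth the modes in time:
\begin{align}\label{smooth}
\tilde c_a(z)=\int_{\mathbb R}\kappa(s-z)\,\tau_s(c_a)\,ds,\qquad\kappa(s)=e^{-s^2}\,\frac{\sin Ms}{\pi s}.
\end{align}
This is an entire function of $z$, with $\Vert\tilde c_a(z)\Vert\leq e^{CM}$ for $|\operatorname{Im}z|\leq\beta$. Let $\fX_t$ be the set of $X\in\fM$ with $\Vert X\Vert\leq1$ and $\dist(X,\fN_t)\leq e^{-R^2/2}$ in operator norm. We measure the violation of the KMS condition by
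\begin{align}\label{eta}
\eta_a(t)=\int_{t+R}^{t+3R}\sup_{X\in\fX_t}\big|\omega\big(\tilde c_a(s)X\big)-\omega\big(X\tilde c_a(s+i\beta)\big)\big|\,ds .
\end{align}
The test operator $X$ may act on the entire battery. This is what gives access to its global entropy.

\begin{proposition}\label{prop:balance}
For every initial battery state,
\begin{align}
\sum_a\int_0^\infty\big[\eta_a(t)-e^{-R^2/8}\big]_+^2\,dt\leq N\lambda^{-2}e^{CR}.
\end{align}
\end{proposition}

The proof, given in Appendix~\ref{app:balance}, writes a battery mode as the difference of an incoming and an outgoing field, as in input--output theory \cite{GC}. The incoming field is exactly thermal. The outgoing field is controlled by the entropy loss, through a relation known from the quantum null energy condition \cite{Wall,CF,HL}.

For a block $B$, let $H_B$ be the sum of the terms of $H$ contained in $B$, and let $\gamma_B$ be its Gibbs state. Define $S_B(\rho)=S(\rho\Vert\gamma_B\otimes\rho_{B^c})$. Averaging $\rho$ over conjugations by the $2^{|B|}$ monomials in $B$ replaces the block by the maximally mixed state. Together with $\Vert H_B\Vert\leq J|B|$, this gives
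\begin{align}\label{crude}
\rho\leq e^{C|B|}\,\gamma_B\otimes\rho_{B^c},\qquad S_B(\rho)\leq C|B| .
\end{align}
Detailed balance improves this volume bound to a surface bound.

\begin{proposition}\label{prop:exchange}
Let $B$ be a block of a partition of width $w$, and let $t\geq0$. If $\sum_{a\in B}\eta_a(t)\leq e^{-4\beta M}$, then $S_B(\rho_{t+2R})\leq CM$.
\end{proposition}

This is proven in Appendix~\ref{app:exchange} by exchanging $B$ with a thermal copy, one mode at a time. The procedure is a quantum counterpart of the canonical paths used for Markov chains \cite{JS,Schonmann}. Multiplying the single-mode estimates directly would lose a large factor at every step. We avoid this by recording the accumulated work in an auxiliary weight, as in Ref.~\cite{Aberg}, and confining the energy of the weight to $[-M,M]$. The Boltzmann factors then cancel between consecutive steps, and only $e^{2\beta M}$ is lost in total.

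\begin{proof}[Proof of Theorem~\ref{thm:main}]
Strong subadditivity, which holds for fermions \cite{AM}, gives $S(\rho)\geq\sum_B[S(\rho)-S(\rho_{B^c})]$ for the von Neumann entropy. Moreover, $\beta\Vert H-\sum_BH_B\Vert\leq wm$. Comparing energies and partition functions, we obtain
\begin{align}\label{sumblocks}
S(\rho\Vert\gamma)\leq\sum_BS_B(\rho)+2wm .
\end{align}
Let $b(t)$ be the number of blocks violating the hypothesis of Proposition~\ref{prop:exchange}. As $|B|\leq M^2$ and $R\geq M\geq M_0$, each such block has $\sum_{a\in B}[\eta_a(t)-e^{-R^2/8}]_+^2\geq e^{-CM}$. Proposition~\ref{prop:balance} therefore gives $\int_0^\infty b(t)\,dt\leq N\lambda^{-2}e^{CR}$. Using Eq.~\eqref{crude} for these blocks and Proposition~\ref{prop:exchange} for the others,
\begin{align*}
S(\rho_{t+2R}\Vert\gamma)\leq CMm+CM^2b(t).
\end{align*}
Before time $2R$ we use $S(\rho_t\Vert\gamma)\leq CN$. Hence $\int_0^\infty[\cF(\rho_t)-CMm]_+\,dt\leq N\lambda^{-2}e^{CR}$. Finally, $e^{CR}\leq\lambda^{-1}e^{CM+C^2}$, and $M$ is at most a constant times $w$.
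\end{proof}

\section{Long-lived batteries}
\label{sec:long}

The next theorem, proven in Appendix~\ref{app:long}, shows that the exponent in Corollary~\ref{cor:lattice} is optimal and that a geometric assumption is necessary. It concerns the same exact dynamics.

\begin{theorem}\label{thm:lower}
Let $D\geq2$, and let $\beta J$ exceed a constant depending only on $D$. There is a $c>0$ for which the following hold in the model of Sec.~\ref{sec:model}, with $r=4$.
\begin{enumerate}
\item[(i)] For every $0<\varepsilon\leq c$, there are nearest-neighbor qubit batteries on arbitrarily large cubes in $\mathbb Z^D$, and initial states, such that $\erg(\rho_t)\geq\varepsilon N$ for all $\lambda\leq\varepsilon$ and $0\leq t\leq\exp(c\,\varepsilon^{-(D-1)})$.
\item[(ii)] For every sufficiently large number of qubits, there is a battery with all-to-all two-qubit interactions, and an initial state, such that $\erg(\rho_t)\geq cN$ for all $\lambda\leq c$ and $0\leq t\leq e^{cN}$.
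\end{enumerate}
In both cases, flipping every qubit extracts the stated work.
\end{theorem}

The batteries in (i) consist of disjoint Ising magnets of side proportional to $1/\varepsilon$, magnetized against a field of order $\varepsilon$. Disjoint Ising blocks also serve as an example of metastability in Ref.~\cite{BCV}.

To compare the two bounds, let $T_*$ be the supremum of the left side of Eq.~\eqref{lifetime} over initial states and over sufficiently large lattice batteries with the given parameters. For $\beta J$ as in Theorem~\ref{thm:lower} and small $\varepsilon$, we obtain
\begin{align}
\ln T_*=\Theta\big(\varepsilon^{-(D-1)}\big)\qquad\text{whenever}\qquad e^{-\varepsilon^{-(D-1)}}\leq\lambda\leq\varepsilon/C .
\end{align}

\section{Discussion and outlook}

For the reservoirs considered here, enlarging a lattice battery cannot make its charge last arbitrarily long, apart from a residue of order $\lambda$ per mode. Noncommuting interactions, disorder, and initial entanglement do not change the best possible exponent, which classical magnets already attain. Nor can an extensive charge above this residue persist in correlations invisible to subsystems, the possibility raised in Ref.~\cite{HSA}. Work differs from information in this respect. A memory can use phases of equal free energy, whereas a battery must stay above the minimum.

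The result has limitations. It bounds the total time for which the battery is charged, and it does not exclude brief late revivals. Every mode must be coupled to a reservoir; some such condition is needed, since an isolated part keeps its charge forever. The optimal examples depend on $\varepsilon$, and we do not claim that the prefactor $\lambda^{-3}$ is optimal.

It would be interesting to remove the residue by comparing with the equilibrium state of the coupled system, and to treat bosonic reservoirs. The main obstacle in both cases is that our exchange argument bounds the surface energy in operator norm.

\appendix

\section{Detailed balance from entropy loss}
\label{app:balance}

Here we prove Proposition~\ref{prop:balance}. We use standard modular theory \cite{Takesaki,OP} and Araki's perturbation theory of KMS states \cite{DJP}.

\subsection{The equilibrium state}

Let $\omega_0$ be the product of the maximally mixed battery state and $\omega_\beta$. Perturbing it by $H+V$ gives an even, faithful, normal KMS state $\varphi$ for $\tau$. Let $\Omega$ be its cyclic and separating vector and $\Delta$ its modular operator, so that $\tau_t(X)=\Delta^{-it/2\pi}X\Delta^{it/2\pi}$. Then
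\begin{align}\label{budget}
S(\omega\Vert\varphi)\leq S(\omega\Vert\omega_0)+2\beta\Vert H+V\Vert\leq CN .
\end{align}
Since $i[V,\psi_a(h)]=-2\lambda c_a\int fh$, we have
\begin{align}\label{heis}
\tau_t\big(\psi_a(h(\cdot+t))\big)=\psi_a(h)-2\lambda\int_0^t\Big(\int f(s)h(s+t')\,ds\Big)\tau_{t'}(c_a)\,dt' .
\end{align}
Consequently, for $t\geq0$, the algebra $\fN_{-t}$ contains all fields supported in $[-t,\infty)$. Thus $\bigcup_t\fN_t$ is weakly dense in $\fM$.

It follows that $\Omega$ is cyclic for $\fN$. Indeed, let $\zeta\perp\fN\Omega$ and $X\in\fN$. The function $\langle\zeta,\tau_t(X)\Omega\rangle$ is the boundary value of a function holomorphic in a strip. It vanishes for $t\geq0$, hence for all $t$, so $\zeta=0$.

Since also $\Delta^{-is}\fN\Delta^{is}\subseteq\fN$ for $s\geq0$, the inclusion $\fN\subset\fM$ is half-sided modular. By the structure theorem for such inclusions \cite{Wiesbrock}, there is a unitary group $U(b)=e^{ibP}$ fixing $\Omega$, with
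\begin{align*}
P\geq0,\qquad\fN=U(1)\fM U(-1),\qquad\Delta^{-is}U(b)\Delta^{is}=U(e^{2\pi s}b).
\end{align*}
(Reference~\cite{BY} uses this structure for thermal fields.) Put $\fM(b)=U(b)\fM U(-b)$, with modular operator $\Delta_b=U(b)\Delta U(-b)$. Then $\fN_t=\fM(e^t)$ and
\begin{align}\label{twomod}
\Delta_b^{-is}\Delta_{b+y}^{is}=U\big(y(e^{2\pi s}-1)\big).
\end{align}
In particular, $U$ commutes with fermion parity.

\subsection{The rate of entropy loss}

Call a state $\sigma$ \emph{regular} if $K^{-1}\varphi\leq\sigma\leq K\varphi$ for some $K$. The state $\omega$ is a norm limit of regular states with $S(\sigma\Vert\varphi)\leq CN$. To see this, suppose first that $\rho$ is faithful. Then $\omega$ is the normalized Araki perturbation of $\varphi$ by the bounded operator $k=\ln\rho+\beta(H+V)$. Gaussian time averages of $k$ are entire and converge to $k$ in norm. The corresponding perturbed states are regular, and they converge to $\omega$ together with their relative entropies. A second limit covers all $\rho$, since Eq.~\eqref{budget} is uniform in $\rho$.

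The following lemma is a one-sided version of the formula conjectured by Wall \cite{Wall} and proven, under finite-energy assumptions, in Refs.~\cite{CF,HL}. We give a direct proof with a weaker constant and no assumption on the energy. The use of interpolation is inspired by Ref.~\cite{Wilde}.

\begin{lemma}\label{lem:loss}
Let $\sigma$ be regular, and let $\cS(t)$ be the relative entropy of $\sigma$ and $\varphi$ restricted to $\fN_t$. Wherever the nonincreasing function $\cS$ is differentiable, there is a unit vector $\xi$ representing $\sigma$ on $\fN_t$ with $e^t\langle\xi,P\xi\rangle\leq-\cS'(t)$.
\end{lemma}

\begin{proof}
Put $b=e^t$ and fix $y>0$. Let $p,q$ be the Haagerup densities of $\sigma,\varphi$ on $\fM(b)$, and let $p_1,q_1$ be their densities on $\fM(b+y)$. Let $\delta$ be the difference of the two relative entropies. We identify the Hilbert space with $L^2(\fM(b))$ so that $\Omega=q^{1/2}$, and take $\xi=p^{1/2}$.

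By regularity, the cocycles $p^zq^{-z}$ and $q^zp^{-z}$ are bounded and strongly continuous on $|\operatorname{Re}z|\leq1/2$, and holomorphic inside. The same holds for $p_1,q_1$. Define
\begin{align*}
n(z)=(q_1^{-z}p_1^{z})(p_1^{z}q_1^{-z})\in\fM(b+y),\qquad\Phi(z)=\sigma\big(p^{-z}q^z\,n(z)\,q^zp^{-z}\big).
\end{align*}
We have $\Phi(0)=1$. The cocycle formula $S(\sigma\Vert\varphi)=\partial_z\sigma(p^zq^{-z})|_{z=0}$, applied on both algebras, gives $\Phi'(0)=-2\delta$.

On $\operatorname{Re}z=0$, all factors are unitary, so $|\Phi|\leq1$. For $z=1/2+i\theta$, we have $\Phi(z)=\tr[u\,q^{1/2}n(z)q^{1/2}]$, with the unitary $u=q^{i\theta}p^{-2i\theta}q^{i\theta}$. Here $n(z)=x(\bar z)^*x(z)$, where $x(z)=p_1^zq_1^{-z}$ satisfies
\begin{align*}
\varphi\big(x(z)^*x(z)\big)=\Vert p_1^{1/2}\,p_1^{i\theta}q_1^{-i\theta}\Vert_2^2=1 .
\end{align*}
The Cauchy--Schwarz inequality gives $|\Phi|\leq1$ on this line too.

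Hence $1-\operatorname{Re}\Phi$ is nonnegative and harmonic in the disc $|z-1/4|<1/4$. For $0<x<1/4$, Harnack's inequality gives
\begin{align*}
1-\operatorname{Re}\Phi(x)\geq\frac{x}{1/2-x}\big[1-\operatorname{Re}\Phi(1/4)\big].
\end{align*}
Letting $x\downarrow0$, we find $\operatorname{Re}\Phi(1/4)\geq1-\delta$.

Write $n=n(1/4)$. Then $\Phi(1/4)=\tr[p^{1/2}q^{1/4}nq^{1/4}]=\langle\xi,\Delta_b^{1/4}n\Omega\rangle$. Continuing Eq.~\eqref{twomod} analytically to $s=i/4$ gives
\begin{align*}
\Delta_b^{1/4}n\Omega=e^{-yP}U(-y)\,\Delta_{b+y}^{1/4}n\Omega .
\end{align*}
The vector $\Delta_{b+y}^{1/4}n\Omega$ corresponds to $p_1^{1/2}$ and has norm one. Thus $\Vert e^{-yP}\xi\Vert\geq1-\delta$, and so $\langle\xi,(1-e^{-2yP})\xi\rangle\leq2\delta$. Dividing by $2y$ and letting $y\downarrow0$ proves the lemma, by monotone convergence.
\end{proof}

\subsection{The outgoing fields}

For $h\in L^1\cap L^2$, let $\out_a(h)$ be the norm limit of Eq.~\eqref{heis} as $t\to\infty$. These fields satisfy Eq.~\eqref{car}, extend to all $h\in L^2$, and obey $\tau_t(\out_a(h))=\out_a(h(\cdot-t))$. If $h$ is supported in $[0,\infty)$, then $\out_a(h)\in\fN$. If $h$ is supported in $(-\infty,0]$, then $\out_a(h)=\psi_a(h)$, which graded-commutes with $\fN$. We change variables by setting
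\begin{align*}
\Theta_a(k)=\out_a\big(s\mapsto e^{s/2}k(e^s)\big),\qquad k\in L^2(0,\infty).
\end{align*}

\begin{lemma}\label{lem:fields}
The fields $\Theta_a$ extend to Fermi fields on $L^2(\mathbb R)$, and those supported in $(-\infty,0]$ graded-commute with $\fM$. If $k(u)=(2\pi)^{-1/2}\int_0^\infty\hat k(\nu)e^{i\nu u}d\nu$, then every vector $\xi$ in the form domain of $P$ satisfies
\begin{align}\label{number}
\sum_a\Vert\Theta_a(k)\xi\Vert^2\leq4\langle\xi,P\xi\rangle\int_0^\infty\frac{|\hat k(\nu)|^2}{\nu}\,d\nu .
\end{align}
\end{lemma}

\begin{proof}
We use two standard facts about free chiral Fermi fields in the vacuum \cite{Araki,BY}. The modular group of a half-line acts by dilations about its endpoint. The graded commutant of a half-line algebra is the algebra of the complementary half-line.

Let $\fO$ be the von Neumann algebra of all outgoing fields. Let $\fO_+\subset\fN$ be generated by the $\Theta_a(k)$ supported in $[1,\infty)$. The restriction of $\varphi$ to the outgoing fields is their unique KMS state. It therefore identifies $\fO_+\subset\fO$ with the vacuum algebras of $(1,\infty)\subset(0,\infty)$.

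Since $\fO$ is $\tau$-invariant, Takesaki's theorem gives a $\varphi$-preserving conditional expectation onto $\fO$. It is unique and so respects parity. The image of $\fN$ graded-commutes with the fields supported in $(0,1)$, and hence lies in $\fO_+$. The modular group of $\fN$ consequently restricts to that of $\fO_+$. Composing the two dilations in Eq.~\eqref{twomod}, we obtain
\begin{align}\label{translate}
U(b)\Theta_a(k)U(-b)=\Theta_a(k(\cdot-b)),\qquad b\geq0,
\end{align}
for $k$ supported in $[1,\infty)$. Conjugation by $\Delta^{is}$ and continuity extend this to all $k\in L^2(0,\infty)$.

For $k$ supported in $[-b,\infty)$, define $\Theta_a(k)=U(-b)\Theta_a(k(\cdot-b))U(b)$, and extend by continuity. This is consistent, and it preserves Eqs.~\eqref{car} and~\eqref{translate}. Fields supported in $(0,b)$ graded-commute with $\fM(b)$. Translating by $-b$ proves the first assertion.

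Now decompose $k=\sum_j\alpha_jk_j$, where $\Vert k_j\Vert_2=1$ and $\hat k_j$ is supported in $[2^j,2^{j+1})$. The operators $d_{aj}=\Theta_a(k_j)/\sqrt2$ are independent fermionic annihilation operators. By Eq.~\eqref{translate}, $d_{aj}$ lowers $P$ by at least $2^j$. Since $P\geq0$, a vector with spectral support in $\{P\leq x\}$ is annihilated by every product of these operators whose total lowering exceeds $x$. Such a vector thus lies in $\{P'\leq x\}$, for any finite sum $P'=\sum2^jd_{aj}^*d_{aj}$. Integrating the resulting inequality between spectral projections over $x$ gives $P'\leq P$. Finally,
\begin{align*}
\Vert\Theta_a(k)\xi\Vert^2\leq2\Big(\sum_j2^{-j}|\alpha_j|^2\Big)\Big(\sum_j2^j\Vert d_{aj}\xi\Vert^2\Big),
\end{align*}
and summing over $a$ yields Eq.~\eqref{number}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:balance}}

Let $h=Q(-\partial)\kappa$ and $h_z=h(\cdot-z)$. For $|y|\leq\beta$,
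\begin{align}\label{hbound}
|h(x+iy)|\leq e^{CM}(1+|x|)^Ce^{-x^2}.
\end{align}
By Eq.~\eqref{formfactor}, $\int f(s)h_z(s+t')\,ds=\kappa(t'-z)$. For $\operatorname{Re}z\geq R$ and $0\leq\operatorname{Im}z\leq\beta$, Eq.~\eqref{heis} therefore gives
\begin{align}\label{inout}
\tilde c_a(z)=\frac{\psi_a(h_z)-\out_a(h_z)}{2\lambda}+O\big(e^{CR-R^2}\big).
\end{align}
The incoming field satisfies $\omega(\psi_a(h_s)X)=\omega(X\psi_a(h_{s+i\beta}))$ for all $X\in\fM$, because $\omega=\rho\otimes\omega_\beta$. It remains to bound
\begin{align*}
e_a^\sigma(t,s)=\sup_X\big|\sigma\big(\out_a(h_s)X-X\out_a(h_{s+i\beta})\big)\big|
\end{align*}
for $\sigma=\omega$. Here $X$ ranges over the odd contractions in $\fN_t$, and $t+R\leq s\leq t+3R$.

On the closed upper and lower half-planes, respectively, define
\begin{align*}
k^+(u)=u^{-1/2}h_{s+2\pi i}(\ln u),\qquad k^-(u)=u^{-1/2}h_s(\ln u).
\end{align*}
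For $u<0$, they take the opposite values $\mp i|u|^{-1/2}h_s(\ln|u|-i\pi)$. Thus $\Theta_a(k^+)=\out_a(h_{s+i\beta})+Z$ and $\Theta_a(k^-)=\out_a(h_s)-Z$, where $Z$ anticommutes with every odd $X\in\fM$. Consequently,
\begin{align}\label{unruh}
\out_a(h_s)X-X\out_a(h_{s+i\beta})=\Theta_a(\overline{k^-})^*X-X\Theta_a(k^+).
\end{align}

Both $k=k^+$ and $k=\overline{k^-}$ extend holomorphically to the upper half-plane, where they are bounded and decay rapidly. Hence $\hat k(\nu)=0$ for $\nu\leq0$, and $|\hat k(\nu)|\leq\nu\Vert uk\Vert_1$ for $\nu>0$. At $s=0$, the integral in Eq.~\eqref{number} is therefore at most $\Vert uk\Vert_1^2+\Vert k\Vert_2^2\leq e^{CM}$. By scaling, it is at most $e^{s+CM}$ in general.

Let $\sigma$ be regular, and take $\xi$ from Lemma~\ref{lem:loss}. By Eq.~\eqref{hbound}, the operator in Eq.~\eqref{unruh} lies within $e^{CR-R^2}$ of $\fN_t$, where $\xi$ represents $\sigma$. Lemmas~\ref{lem:loss} and~\ref{lem:fields} now give, for almost every $t$,
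\begin{align*}
\sum_a\big[e_a^\sigma(t,s)-e^{CR-R^2}\big]_+^2\leq e^{s+CM}\langle\xi,P\xi\rangle\leq e^{CR}\,|\cS'(t)| .
\end{align*}
Since $\int_0^\infty|\cS'|\leq S(\sigma\Vert\varphi)$, the regular approximants of $\omega$ satisfy
\begin{align}\label{outtotal}
\sum_a\int_0^\infty dt\int_{t+R}^{t+3R}ds\,\big[e_a^\sigma(t,s)-e^{CR-R^2}\big]_+^2\leq Ne^{CR}.
\end{align}
The integrand is lower semicontinuous in $(t,s)$ and norm continuous in $\sigma$. By Fatou's lemma, Eq.~\eqref{outtotal} also holds for $\sigma=\omega$.

Only the odd part of $X$ contributes to Eq.~\eqref{eta}. Replacing it by a nearby odd element of $\fN_t$, of norm at most $2$, costs $e^{CR-R^2/2}$. By Eq.~\eqref{inout}, the integrand in Eq.~\eqref{eta} is then at most $\lambda^{-1}e_a^\omega(t,s)+e^{CR-R^2/2}$. As $\lambda^{-1}\leq e^{R^2/4}$ and $R\geq M_0$, it follows that
\begin{align*}
\eta_a(t)\leq e^{-R^2/8}+\lambda^{-1}\int_{t+R}^{t+3R}\big[e_a^\omega(t,s)-e^{CR-R^2}\big]_+ds .
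\end{align*}
The Cauchy--Schwarz inequality and Eq.~\eqref{outtotal} complete the proof. \hfill$\square$

\section{Exchanging a block with a thermal copy}
\label{app:exchange}

Here we prove Proposition~\ref{prop:exchange}. Label the modes of $B$ in order as $1,\dots,n$, so that $n\leq M^2$. Adjoin copies $c'_1,\dots,c'_n$, which evolve under a copy $H'_B$ of $H_B$ and are in its Gibbs state. Averaging over this even state defines a conditional expectation $E$ onto $\fM$, and we put $\hat\omega=\omega\circ E$. Let $\hat\fN_t$ be generated by $\fN_t$ and the copies, so that $E(\hat\fN_t)=\fN_t$.

In this appendix, time arguments are measured from $t_0=t+2R$. Thus $O(x)$ is the operator $O$ evolved to time $t_0+x$, and the argument of $\tilde c_k$ is shifted in the same way.

The unitary $A_k=(1+c_kc'_k)/\sqrt2$ satisfies $A_k^*c_kA_k=c'_k$ and $A_k^*c'_kA_k=-c_k$. Hence $G_k=A_k\cdots A_1$ exchanges the first $k$ modes with their copies. We will show that $G_n$ obeys an approximate detailed-balance relation.

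\subsection{Confining the work}

The generator of the dynamics maps a monomial of bounded degree in $c_a$, $c'_a$, and $\psi_a(f^{(j)})$ to a combination of such monomials. The order $j$ increases by at most one, and the absolute sum of the coefficients is bounded by Eq.~\eqref{ham}. Since $f$ has five derivatives in $L^2$, each monomial of bounded degree in $c_a,c'_a,\psi_a(f)$ has five time derivatives of norm at most $C$.

In particular, the Fourier transform of $s\mapsto e^{-s^2}c_k(x+s)$ is $O(|\nu|^{-5})$. Equation~\eqref{smooth} discards its frequencies $|\nu|>M$. Therefore
\begin{align}\label{Atilde}
\tilde A_k(z)\coloneqq\frac{1+\tilde c_k(z)c'_k(z)}{\sqrt2}\quad\text{satisfies}\quad\Vert\tilde A_k(x)-A_k(x)\Vert\leq CM^{-4},\qquad x\in\mathbb R .
\end{align}

The weight has Hilbert space $L^2(\mathbb R,dx)$ and energy $W=-i\partial_x$. Operator-valued functions of $x$ act on the joint space by multiplication. Let $F$ be the spectral projection of $W$ onto $[-M,M]$, and let $v(x)=e^{-x^2}$. We regard $G_k(x)v$ as an operator from the original Hilbert space into the joint one. We claim that
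\begin{align}\label{leak}
\Vert(1-F)G_k(x)v\Vert\leq CM^{-4},\qquad0\leq k\leq n .
\end{align}

To prove this, note that $G_k(x)^*WG_k(x)=W+K(x)$, where
\begin{align*}
K=G_k^*(H+H'_B+V)G_k-(H+H'_B+V).
\end{align*}
A term of $H$ inside $\{1,\dots,k\}$ is exchanged with its copy, and their sum is unchanged. Only the terms crossing the boundary of this set, their copies, and $k$ terms of $V$ contribute to $K$. Hence $\Vert K\Vert\leq6w\leq M/4$ and $\Vert\partial_x^5K(x)\Vert\leq CM$.

We use an elementary bound. Let $A$ and $A'$ be self-adjoint, with $|A|\geq\Vert A'\Vert+d$ and $d>0$. Then
\begin{align}\label{sylvester}
\Vert Y\Vert\leq d^{-1}\Vert AY-YA'\Vert,
\end{align}
as follows from $Y=A^{-1}(AY-YA')+A^{-1}YA'$.

Put $\ell=\lceil4\log_2M\rceil$. For $0\leq j\leq\ell$, let $\Pi_j$ project onto $|W|\leq M/4+jM/(4\ell)$. Let $\Pi$ project onto $|W+K(x)|>M$. A commutator with $W$ is a derivative, so five applications of Eq.~\eqref{sylvester} give $\Vert(1-\Pi_{j+1})K(x)\Pi_j\Vert\leq CM(\ell/M)^5$. One more application, to $\Pi\Pi_j$, gives
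\begin{align*}
\Vert\Pi\Pi_j\Vert\leq\frac2M\Vert\Pi K(x)\Pi_j\Vert\leq\frac12\Vert\Pi\Pi_{j+1}\Vert+C(\ell/M)^5 .
\end{align*}
Iterating, we find $\Vert\Pi\Pi_0\Vert\leq CM^{-4}$. Also, $\Vert(1-\Pi_0)v\Vert\leq Ce^{-cM^2}$. The left side of Eq.~\eqref{leak} equals $\Vert\Pi v\Vert$, so the claim follows.

\subsection{Detailed balance for the exchange}

Introduce the time cutoff $g(z)=\exp[-M^{-4}\cosh(z/\beta)]$. For $|y|\leq\beta$, we have $|g(x+iy)|\leq1$ for all $x$, and $|g(x+iy)|\leq e^{-x^2}$ for $|x|\geq M$. Moreover, $\Vert(1-g)v\Vert\leq CM^{-4}$. On the range of $F$, define
\begin{align*}
T_k=Fg(x)\tilde A_k(x)F,\qquad T'_k=Fg(x)\tilde A_k(x+i\beta)F .
\end{align*}
Shifting the contour in the Fourier kernel of $T'_k$ gives
\begin{align}\label{similar}
T'_k=e^{-\beta W}\big[Fg(x-i\beta)\tilde A_k(x)F\big]e^{\beta W}.
\end{align}
Both $T_k$ and the bracket have norm at most $1+CM^{-4}$. The exponentials cancel in products. Since $n\leq M^2$, we conclude that
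\begin{align}\label{products}
\Vert T_k\cdots T_j\Vert\leq2,\qquad\Vert T'_k\cdots T'_j\Vert\leq2e^{2\beta M}.
\end{align}
This is the step that replaces the volume of the block by its surface.

Let $\delta_x(y)=\sin[M(y-x)]/[\pi(y-x)]$. Then $\langle\delta_x|u\rangle=(Fu)(x)$ and $\Vert\delta_x\Vert^2=M/\pi$. Taking matrix elements in the weight only, define
\begin{align*}
Y_k(x)=\langle\delta_x|T_k\cdots T_1|v\rangle,\qquad Z_k(x)=\langle\delta_0|T'_n\cdots T'_{k+1}|\delta_x\rangle,\qquad Y=\langle\delta_0|T'_n\cdots T'_1|v\rangle ,
\end{align*}
with empty products equal to $F$. Note that $\Vert Y\Vert\leq e^{3\beta M}$.

We first check that $Y_n(0)$ approximates the exchange. Equations~\eqref{Atilde} and~\eqref{leak} give $\Vert T_kG_{k-1}(x)v-G_k(x)v\Vert\leq CM^{-4}$. By telescoping, $\Vert T_n\cdots T_1v-G_n(x)v\Vert\leq CM^{-2}$. Furthermore, for a unit vector $\zeta$, the function $u=(1-F)G_n(x)v\,\zeta$ has $\Vert u\Vert_2\leq CM^{-4}$ and $\Vert u'\Vert_2\leq CM$. Hence $\Vert u(0)\Vert^2\leq\Vert u\Vert_2\Vert u'\Vert_2\leq CM^{-3}$. Together, these bounds give
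\begin{align}\label{approxG}
\Vert Y_n(0)-G_n(0)\Vert\leq CM^{-3/2}.
\end{align}

Now let $X\in\hat\fN_t$ be a contraction, and put $I_k=\int\hat\omega(Y_k(x)XZ_k(x))\,dx$. The integral converges because the norms of $Y_k$ and $Z_k$ are square integrable. The reproducing property of $\delta_x$ gives $I_n=\hat\omega(Y_n(0)X)$ and $I_0=\hat\omega(XY)$. With $X_k(x)=Y_{k-1}(x)XZ_k(x)$, it also gives
\begin{align}\label{step}
I_k-I_{k-1}=\int g(x)\Big[\hat\omega\big(\tilde A_k(x)X_k(x)\big)-\hat\omega\big(X_k(x)\tilde A_k(x+i\beta)\big)\Big]dx .
\end{align}
The copy satisfies the KMS condition exactly. The bracket therefore equals
\begin{align}\label{bracket}
\tfrac1{\sqrt2}\Big[\omega\big(\tilde c_k(x)X'\big)-\omega\big(X'\tilde c_k(x+i\beta)\big)\Big],\qquad X'=E\big(c'_k(x)X_k(x)\big).
\end{align}

We claim that $e^{-3\beta M}X'\in\fX_t$. The norm condition follows from Eq.~\eqref{products}. For the distance condition, observe that $g(x)\tilde A_j(x)$ and $g(x-i\beta)\tilde A_j(x)$ are uniformly within $Ce^{-R^2}$ of functions with values in $\hat\fN_t$. For $|x|>R$, one can take zero. For $|x|\leq R$, one drops the times before $t$ in Eq.~\eqref{smooth}. Making these replacements in all factors, with $T'_j$ written as in Eq.~\eqref{similar}, gives $\dist(X',\fN_t)\leq Cn\,e^{3\beta M-R^2}$. This proves the claim.

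For $|x|\leq R$ we can thus bound Eq.~\eqref{bracket} using Eq.~\eqref{eta}. For $|x|>R$ we use the decay of $g$. The result is $|I_k-I_{k-1}|\leq e^{3\beta M}\eta_k(t)+e^{CM-R^2}$. Summing over $k$, and using the hypothesis and Eq.~\eqref{approxG}, we arrive at
\begin{align}\label{blockKMS}
\big|\hat\omega\big(G_n(0)X\big)-\hat\omega(XY)\big|\leq\frac1M .
\end{align}

\subsection{The free energy of the block}

Write $G=G_n(0)$, $\varrho=\rho_{t_0}$, and $\varsigma=\gamma_B\otimes\varrho_{B^c}$. Let $\Lambda$ be any projection on the battery, and put $\Lambda'=G^*\Lambda(0)G$. This is the same projection with $B$ replaced by its copy, so $\hat\omega(\Lambda')=\tr(\varsigma\Lambda)$. Apply Eq.~\eqref{blockKMS} to $X=\Lambda'G^*$. The Cauchy--Schwarz inequality then gives
\begin{align*}
\tr(\varrho\Lambda)\leq M^{-1}+e^{3\beta M}\sqrt{\tr(\varsigma\Lambda)} .
\end{align*}
Maximizing over $\Lambda$, we obtain, for $x\geq1$,
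\begin{align*}
\tr[\varrho-x\varsigma]_+\leq\min\Big\{1,\;\frac1M+\frac{e^{6\beta M}}{4x}\Big\}.
\end{align*}
By Eq.~\eqref{crude}, the left side vanishes for $x\geq e^{Cn}$. We insert these bounds into Frenkel's formula \cite{Frenkel},
\begin{align*}
S(\varrho\Vert\varsigma)=\int_1^\infty\Big(\frac{\tr[\varrho-x\varsigma]_+}{x}+\frac{\tr[\varsigma-x\varrho]_+}{x^2}\Big)dx .
\end{align*}
The second term contributes at most $1$. Hence $S_B(\varrho)\leq6\beta M+5/4+Cn/M\leq CM$. \hfill$\square$

\section{Construction of long-lived batteries}
\label{app:long}

Here we prove Theorem~\ref{thm:lower} by a bottleneck argument. See Ref.~\cite{Bottleneck} for such arguments for quantum channels.

\begin{lemma}\label{lem:bottleneck}
Let $H_0$ be a Hamiltonian on $n$ qubits that is diagonal in the $\sigma^3$ basis and invariant under the global flip. Put $\mu=\sum_i\sigma_i^3$ and $\theta=1/200$. Suppose that the Gibbs probability of $|\mu|\leq n/2$ is at most $e^{-b}$, where $b\leq n/4$ and $b$ exceeds a universal constant. Let $H=H_0+h\mu$, with $h=\theta b/(5\beta n)$. Then some initial state satisfies $\erg(\rho_t)\geq hn/4$ for all $\lambda\leq h$ and $0\leq t\leq\beta e^{b/10}$.
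\end{lemma}

\begin{proof}
Let $\omega_1$ be the product of $\omega_\beta$ and the Gibbs state of $H_0$ on the $4n$ modes. Let $\omega$ be $\omega_1$ conditioned on $\mu>0$. The coupled KMS state $\varphi$ is the perturbation of $\omega_1$ by $K=h\mu+V$, and $\beta\Vert K\Vert\leq\theta b$. Thus $S(\omega\Vert\varphi)\leq\ln3+2\theta b$. Data processing for a two-outcome measurement shows that, for $0\leq A\leq1$,
\begin{align}\label{rare}
\varphi(A)\leq e^{-b/4}\quad\Longrightarrow\quad\omega(A)\leq\frac{S(\omega\Vert\varphi)+\ln2}{b/4}\leq9\theta .
\end{align}

Let $\Pi$ and $\Pi'$ project onto $|\mu|\leq n/4$ and $|\mu|\leq n/2$, respectively. Let $q$ be the Haagerup density of $\omega_1$, which commutes with $\mu$. Araki's expansion represents $\varphi$ by the unnormalized vector
\begin{align*}
\Omega_K=\sum_{k\geq0}(-\beta)^k\int q^{s_0}Kq^{s_1}\cdots Kq^{s_k}\,ds_1\cdots ds_k,\qquad s_j\geq0,\quad\sum_js_j=\tfrac12 ,
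\end{align*}
and $\Vert\Omega_K\Vert\geq e^{-\theta b/2}$. Each factor $K$ changes $\mu$ by at most $2$. In the terms of $\Pi\Omega_K$ with $k\leq n/8$, we may therefore replace $q$ by $q\Pi'$. H\"older's inequality gives
\begin{align*}
\Vert\Pi\Omega_K\Vert\leq e^{\theta b/2}e^{-b/2}+\sum_{k>n/8}\frac{(\theta b/2)^k}{k!}\leq2e^{3\theta b/2-b/2}.
\end{align*}
Hence $\varphi(\Pi)\leq e^{-b/2}$.

Let $\Lambda$ project onto $\mu>0$. Its time derivative is $i[V,\Lambda]=i[V,\Lambda]\Pi$. As $\varphi$ is stationary,
\begin{align*}
\varphi\big((\tau_t(\Lambda)-\Lambda)^2\big)\leq4t^2\Vert V\Vert^2e^{-b/2}\leq e^{-b/4},\qquad 0\leq t\leq\beta e^{b/10}.
\end{align*}
Since $\omega(\Lambda)=1$, we have $\omega((\tau_t(\Lambda)-\Lambda)^2)=\omega(\tau_t(1-\Lambda))$. Applying Eq.~\eqref{rare} to $(\tau_t(\Lambda)-\Lambda)^2$ and to $\tau_t(\Pi)$ shows that $\mu>n/4$ at time $t$ with probability at least $1-18\theta$. It follows that $\tr(\rho_t\mu)\geq n/8$. The global flip extracts $2h\tr(\rho_t\mu)\geq hn/4$.
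\end{proof}

For part (ii), take $H_0=-(J_0/n)\sum_{i<j}\sigma^3_i\sigma^3_j$ with $J_0=J/2$. Comparison with the fully polarized configuration bounds the Gibbs probability of $|\mu|\leq n/2$ by $2^ne^{-3\beta J_0n/8}$. For $\beta J_0\geq3$, the lemma applies with $b=n/4$. Then $h$ is independent of $n$, which proves (ii).

For part (i), let $H_0$ be the nearest-neighbor ferromagnet with coupling $J_0=J/(4D)$ on a cube of $n=L^D$ sites, with free boundary conditions. We need a standard surface-order large-deviation bound (see, e.g., Ref.~\cite{Pisztora}), and we include a short Peierls proof.

Call two edges adjacent if they lie in a common unit square. A contour is a connected component of the set of edges whose spins disagree. Each contour $\Gamma$ meets every unit square in an even number of edges. It is therefore the edge boundary of a set $A_\Gamma$ with $|A_\Gamma|\leq n/2$. All spins outside $\bigcup_\Gamma A_\Gamma$ agree, so $|\mu|\leq n/2$ implies $\sum_\Gamma|A_\Gamma|\geq n/4$.

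The isoperimetric inequality $|A_\Gamma|^{1-1/D}\leq C_D|\Gamma|$ gives $|A_\Gamma|\leq C_DL|\Gamma|$ and $|A_\Gamma|\leq C_D^2|\Gamma|^2$. A given family of contours occurs with probability at most $\prod e^{-2\beta J_0|\Gamma|}$, and there are at most $nC_D^k$ possible contours of size $k$. Expanding the product over contours, we find for large $\beta J_0$ that
\begin{align*}
\mathbb E\,e^{\sum_\Gamma|A_\Gamma|/L}\leq\exp\Big[\sum_{\text{all }\Gamma}e^{-2\beta J_0|\Gamma|}\big(e^{|A_\Gamma|/L}-1\big)\Big]\leq e^{n/(8L)}.
\end{align*}
By Markov's inequality, the lemma applies with $b=L^{D-1}/8$ and $h=\theta/(40\beta L)$.

Choose $L=\lfloor\theta/(640\beta\varepsilon)\rfloor$, so that $h\geq16\varepsilon$. Tile a cube whose side is a multiple of $L$ with independent copies of this magnet. There are four modes per qubit, so $\erg(\rho_t)\geq hN/16\geq\varepsilon N$ for all $t\leq\beta\exp(L^{D-1}/80)$. This proves (i). \hfill$\square$

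\end{document}
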